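# On the Speed Limits of Adaptive Networks: Diffusion Needs a Cycle to Accelerate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Sayed showed that, for small step-sizes, an adaptive network learns at the rate of a centralized gradient recursion. This work determines how far that rate can be improved when the nonnegative combination weights and the constant step-sizes of the individual agents are chosen freely. We measure the worst-case asymptotic rate when the agents share a smooth strongly convex cost with condition number $\kappa$, use exact gradients, and combine once per iteration. Consensus needs on the order of $\kappa$ iterations per digit of accuracy on every graph, and so does diffusion on every tree, however many agents take part. On every fixed connected graph with a cycle, the best diffusion design needs only on the order of $\sqrt\kappa$ iterations. On a ring of $n$ agents, the order is exactly $\sqrt{n\kappa}$ as $\kappa\to\infty$. We also bound the speedup of diffusion by the imbalance of its weights, by its largest step-size and, under a cap on the step-sizes, by the relative entropy between its Perron vector and its Pareto weights. Explicit networks match each bound within an absolute constant.

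## I. INTRODUCTION

The agents of an adaptive network alternate between local gradient steps and convex combinations of their neighbors' states. In their transient analysis of these networks, Chen and Sayed [1] allowed general left-stochastic combination policies and agent-dependent step-sizes, some of which may be zero. They proved that, for sufficiently small step-sizes, the agents first gather around a centralized *reference recursion* and then converge at its rate. The network enters that recursion only through the products of the step-sizes with the entries of the Perron vector.

This leaves open whether the centralized rate is a true limit. Larger step-sizes may be admissible, because cooperation can stabilize agents that would diverge on their own [2]. A network also has as many memory registers as it has agents. On the other hand, it has no negative weights, no explicit momentum term and no time-varying parameters.

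We address three questions: (i) which strategies can be much faster than the best-tuned centralized recursion? (ii) over which topologies? and (iii) what must a design give up to achieve a given speedup?

It turns out that consensus never gains more than a constant factor, and that diffusion gains an unbounded factor exactly when the graph has a cycle. A speedup of order $S$ requires a link whose two directions carry Perron-weighted flows in a ratio of order $S$. It also requires an agent whose step-size exceeds its own stability limit by a factor of order $S^2$.

The main difficulty lies in the lower bounds on the convergence time. They must hold for arbitrarily many agents and arbitrarily large step-sizes, where the error dynamics is non-normal and its entries have both signs. We handle this by continuing the dynamics analytically to *negative* curvature. There it is governed by a nonnegative matrix, and Perron–Frobenius comparisons apply.

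**Notation.** The spectral radius of $X$ is $\rho(X)$, and $X\preceq Y$ denotes entrywise inequality. The all-ones vector is $\mathbf 1$. Numerical constants have not been optimized.

## II. PROBLEM FORMULATION

### A. Distributed Strategies

Consider $N\ge2$ agents on a connected undirected graph $\mathcal G$. Agent $k$ has a cost $J_k$ on $\mathbb R^M$, a gradient estimate $\hat s_{k,i}$ at time $i$, and a constant step-size $\mu_k\ge0$. It gives weight $a_{lk}\geq0$ to agent $l$, where $\sum_l a_{lk}=1$, and $a_{lk}=0$ unless $l=k$ or $l$ is a neighbor of $k$. The consensus and adapt-then-combine (ATC) diffusion strategies are

$$\text{Consensus:}\qquad w_{k,i}=\sum_l a_{lk}w_{l,i-1}-\mu_k\hat s_{k,i}(w_{k,i-1}),\tag{1}$$

$$\text{Diffusion:}\qquad \psi_{k,i}=w_{k,i-1}-\mu_k\hat s_{k,i}(w_{k,i-1}),\qquad w_{k,i}=\sum_l a_{lk}\psi_{l,i}.\tag{2}$$

Combine-then-adapt diffusion composes the same two maps in the other order. It has the same asymptotic rate, so we treat only (2).

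Let $A=[a_{lk}]$, and let $\theta$ be its Perron vector, so that $A\theta=\theta$ and $\mathbf 1^T\theta=1$. Write

$$P=A^T,\quad \Omega=\mathrm{diag}\{\mu_k\},\quad \mu_{\max}=\max_k\mu_k,\quad \bar\mu=\sum_k\theta_k\mu_k,\quad q_k=\frac{\theta_k\mu_k}{\bar\mu}.$$

The vector $q$ is the vector $p$ of [1], normalized to sum to one. The reference recursion of [1] is gradient descent with step-size $\bar\mu$ on $\sum_kq_kJ_k$. Thus $q$ selects the Pareto solution, and we call its entries the *Pareto weights*.

### B. Relation to Prior Work

Tu and Sayed [2] showed that diffusion can stabilize individually unstable agents, whereas consensus with a *symmetric* policy cannot. Theorem 1 below limits consensus for every policy. Together with Theorem 4, it turns this difference in stability into a polynomial separation in convergence time.

Tight contraction factors are known when all agents use one step-size [3]. Agent-dependent step-sizes were recently shown to beat centralized gradient descent with step-size $1/L$ when the local smoothness constants differ [4]. Our speedups do not rely on such differences, and they come with matching limits.

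Oracle lower bounds have a $\sqrt\kappa$ dependence on the condition number [5], [6]. They cannot give the order-$\kappa$ bounds proved here. For a single learner, step-sizes that vary in *time* reduce the complexity to about $\kappa^{0.786}$ [7], and this exponent is essentially optimal for predetermined nonnegative schedules [8]. We settle the corresponding question for step-sizes that vary across the *agents* of (1) and (2).

Several ingredients are borrowed.

- The fast designs realize Nesterov's method [5], viewed as a coupling of a short and a long gradient step [9], [10], or a delayed variant of it. We claim no novelty for that mechanism.
- Evaluating a second gradient after the short step, as in Lemma 4, is in the spirit of [11].
- That irreversibility can speed up Markov chains is known from [12].
- Lemma 1 is a matrix form of the Bernstein–Walsh inequality [13]. Related potential theory has been applied to random step-sizes [14].
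- Inequality (9) is due to Friedland and Karlin [15].

To our knowledge, the speed limits, their sharpness, and the classification of topologies are new.

## III. MODELING ASSUMPTIONS

**Assumption 1 (Designs).** A *design* consists of a primitive left-stochastic matrix $A$ supported on $\mathcal G$ and step-sizes $\mu_k\ge0$ that are not all zero. It may depend on the constants $m$ and $L$ below, but not otherwise on the costs.

**Assumption 2 (Costs).** Except in Theorem 3(b), all agents use the exact gradient of one cost $J$. This cost is $m$-strongly convex, has an $L$-Lipschitz gradient, and is minimized at $w^o$. The dimension $M$ is arbitrary. Throughout, $\kappa=L/m\ge16$.

**Definition 1 (Rate and gain).** The *rate* $r$ of a design is the infimum of the numbers $\bar r$ such that $\max_k\|w_{k,i}-w^o\|=O(\bar r^{\,i})$ for all such costs and all initial states. The *gain* is

$$G=\kappa\ln(1/r).$$

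Asymptotically, the network needs $\kappa/G$ iterations to reduce its worst-case error by a factor of $e$. The best constant step-size gives the centralized recursion $r=(\kappa-1)/(\kappa+1)$, and hence $G\approx2$.

**Definition 2 (Imbalance).** The *imbalance* of $A$ is the least $\chi\in[1,\infty]$ such that

$$\theta_l\,a_{kl}\le\chi\,\theta_k\,a_{lk}\qquad\text{for all }k,l.$$

Policies with $\chi=1$ are called reversible, or locally balanced [16]. They include all symmetric policies, the averaging rule and the Hastings rule.

**Remark 1.** Our upper bounds on $G$ use only the scalar costs $J_k(w)=hw^2/2$ with $m\le h\le L$. They therefore hold for every problem class that contains these costs, including the heterogeneous and noisy model of [1].

## IV. OVERVIEW OF MAIN RESULTS

Table I lists the largest gain in each class of designs. All implied constants are absolute, except in the third row, where they depend on the length of a shortest cycle.

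**Table I. Largest achievable gain.**

| Class of designs | Largest gain | Result |
|---|---|---|
| Consensus, any graph | $\Theta(1)$ | Theorems 1, 4 |
| Diffusion, any tree | $\Theta(1)$ | Theorems 2, 4 |
| Diffusion, any fixed graph with a cycle | $\Theta(\sqrt\kappa)$ | Theorem 4 |
| Diffusion, ring of $n$ agents, $\kappa\to\infty$ | $\Theta(\sqrt{\kappa/n})$ | Theorem 4 |
| Diffusion, free topology, $\chi\le X$, $L\mu_{\max}\le U$ | $\Theta(\min\{\sqrt\kappa,X,\sqrt U\})$ | Corollary 1 |
| Diffusion, free topology, $q=\mathbf 1/N$, $m\mu_{\max}\le\frac23$, $3\le N\le\sqrt\kappa$ | $\Theta(N)$ | Theorem 5 |

## V. SPEED LIMITS

### A. Error Dynamics at Negative Curvature

For $J(w)=hw^2/2$, the network evolves as $w_i=B(h)w_{i-1}$, where

$$B(h)=P-hB_1,\qquad B_1=\Omega\ \text{ for consensus},\qquad B_1=P\Omega\ \text{ for diffusion}.$$

Hence $\rho(B(h))\le r$ for $m\le h\le L$. For $x\ge0$, the matrix $B(-x)$ is nonnegative, and we define

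$$\lambda(x)=\rho(B(-x))\ge1.$$

The first lemma shows that stability limits the growth of $\lambda$.

**Lemma 1 (Extrapolation).** For all $x\ge0$,

$$\lambda(x)\le r\,\Phi(x),\qquad \Phi(x)=\frac{\sqrt{L+x}+\sqrt{m+x}}{\sqrt{L+x}-\sqrt{m+x}}\le\exp\left(2\sqrt{\frac{m+x}{L-m}}\right).\tag{3}$$

In particular,

$$G\le3\sqrt\kappa,\qquad \lambda(L/4)\le3r,\qquad \rho(B_1)\le\frac{4r}{L-m}.\tag{4}$$

The second lemma shows that fast convergence forces $\lambda$ to grow quickly near zero.

**Lemma 2 (Reflection).** For $12m\le x\le4L$,

$$\ln(1/r)\le\sqrt{12m/x}\;\ln\lambda(x).\tag{5}$$

Bound (3) permits $\lambda(x)-1$ to be of order $\sqrt{x/L}$. The third lemma shows that bounded imbalance permits only linear growth.

**Lemma 3 (Linear growth).** Equip $\mathbb R^N$ with a diagonally weighted Euclidean norm. Let $Y$ be a nonnegative matrix with $\|Y\|\le1$, whose adjoint satisfies $Y^*\preceq\chi Y$ for some finite $\chi\ge1$. If $\rho\big(Y(I+\frac L4\Omega)\big)\le3$, then

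$$\rho\big(Y(I+x\Omega)\big)\le1+36\chi x/L\qquad\text{for all }x\ge0.$$

*Proofs:* See Appendix A. ∎

### B. Limits for Consensus and Diffusion

**Theorem 1 (Consensus).** Every consensus design satisfies

$$r\ge\frac{\kappa-1}{\kappa+3},\qquad\text{and hence}\qquad G\le4.$$

**Theorem 2 (Diffusion).** Every diffusion design satisfies the following bounds.

(a) *Imbalance:* $G\le432\,\chi$.

(b) *Largest step-size:* $G\le7\sqrt{L\mu_{\max}}$.

(c) *Relative entropy:* if $0<\mu_k\le2/(3m)$ for all $k$, then

$$G\le8\,e^{D(\theta\|q)}\le\frac{8}{\min_kq_k},\qquad D(\theta\|q)=\sum_k\theta_k\ln\frac{\theta_k}{q_k}.$$

*Proofs:* See Appendix B. ∎

The constants depend neither on $N$ nor on the spectral gap of $A$.

## VI. ATTAINING THE LIMITS

### A. Imbalance and Step-Size

Fix $2\le S\le\sqrt\kappa$, $N\ge3$, and positive numbers $q_3,\dots,q_N$ that sum to one. Put

$$a=\frac1{2S},\qquad\epsilon=\frac{a^2}2,\qquad b=\frac{a(1-a)}2,$$

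and define three probability vectors:

$$\begin{aligned}R_1&=\big((1-\epsilon)(1-a),\ (1-\epsilon)a,\ \epsilon\big),\\ R_2&=\big(a-b(1-a),\ 1-a-ab,\ b\big),\\ R_3&=(1-a)R_1+aR_2.\end{aligned}\tag{6}$$

On the complete graph, agent 1 combines with $R_1$, agent 2 with $R_2$, and all other agents with $R_3$. In each vector, the first two entries are the weights given to agents 1 and 2. The third entry is divided among the agents $k\ge3$ in the proportions $q_k$. The step-sizes are $\mu_1=\mu_2=0$ and $\mu_k=4S^2/L$ for $k\ge3$.

**Theorem 3 (A design with prescribed gain).**

(a) This diffusion design has Pareto weights $(0,0,q_3,\dots,q_N)$, and

$$\bar\mu=\frac S{2L},\qquad\chi\le5S,\qquad G\ge\frac S{16}.$$

(b) Let the costs $J_k$ be different and possibly nonconvex, with $L$-Lipschitz gradients. Suppose $\sum_{k\geq3}q_kJ_k$ is $m$-strongly convex, with minimizer $w^o$. As in [1], let $\hat s_{k,i}(w)$ be conditionally unbiased, with conditional variance at most $\alpha\|w\|^2+\sigma_v^2$. If $\alpha\bar\mu\le m/16$ and all agents start at $w_0$, then for all $k$ and $i$,

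$$\mathbb E\|w_{k,i}-w^o\|^2\le2(S^2+1)\Big(1-\frac S{8\kappa}\Big)^i\|w_0-w^o\|^2+\frac{32\bar\mu\sigma^2}m,\tag{7}$$

where $\sigma^2=2\alpha\|w^o\|^2+\sigma_v^2$.

*Proof:* See Appendix C. ∎

**Corollary 1 (Sharp trade-off).** Let $N\ge3$, let $X,U\ge1$, and put $s=\min\{\sqrt\kappa,X,\sqrt U\}$. Among $N$-agent diffusion designs with $\chi\le X$ and $L\mu_{\max}\le U$, the supremum of the gain lies between $s/80$ and $432s$.

*Proof:* The upper bound follows from (4) and Theorem 2. If $s\ge10$, apply Theorem 3 with $S=s/5$. Otherwise, uniform weights and the common step-size $1/L$ give $G\ge1$. ∎

### B. Topology

On a general graph, the long gradient step must travel around a cycle and arrives with a delay. We therefore study a *loop* of $n\ge3$ stages. Its parameters are $\nu=3m/2$, $\tau>0$, $0<\gamma\le1/L$, $\iota\in\{0,1\}$, and an integer $K\ge1$.

- **Stage 1** is one agent with step-size $\gamma$. It gives weight $1-\tau$ to itself and $\tau$ to stage $n$.
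- **Stage 2** consists of $K$ agents with step-size $1/\nu$. Each gives weight one to stage 1.
- **Stage 3** is one agent with step-size $\iota\gamma$. It gives weight $1-\tau$ to itself and $\tau/K$ to each agent of stage 2.
- **Stages $4,\dots,n$** are single agents with step-size zero. Each gives weight one to the preceding stage.

**Lemma 4 (Acceleration around a loop).** Put $\xi=\tau^2/(\gamma\nu)$, and suppose that

$$n\tau\le1,\qquad n^2\xi(\xi+2\tau+\iota)\le\tfrac12.\tag{8}$$

Then there is a constant $C$, independent of the cost and its dimension, such that diffusion on the loop satisfies

$$\max_k\|w_{k,i}-w^o\|\le C(1-\tau/2)^{i/2}\max_k\|w_{k,0}-w^o\|.$$

*Proof:* See Appendix D. ∎

Let $G_{\rm cons}(\mathcal G,\kappa)$ and $G_{\rm diff}(\mathcal G,\kappa)$ be the suprema of the gain over all consensus designs and all diffusion designs on $\mathcal G$.

**Theorem 4 (Classification of topologies).**

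(a) For every connected graph, $\frac12\le G_{\rm cons}(\mathcal G,\kappa)\le4$.

(b) For every tree, $1\le G_{\rm diff}(\mathcal G,\kappa)\le432$.

(c) If $\mathcal G$ contains a cycle of length $n\ge3$, then

$$\tfrac18\sqrt{\kappa/n}\le G_{\rm diff}(\mathcal G,\kappa)\le3\sqrt\kappa.$$

(d) If $\mathcal G$ is the ring of $n\geq3$ agents, then

$$\limsup_{\kappa\to\infty}\frac{G_{\rm diff}(\mathcal G,\kappa)}{\sqrt{\kappa/n}}\le42.$$

*Proof:* See Appendix E. ∎

### C. Equal Pareto Weights

The designs above give some agents little or no Pareto weight. Requiring equal weights ties the gain to the size of the network.

**Theorem 5 (Equal weights).** Let $3\le N\le\sqrt\kappa$. Among $N$-agent diffusion designs with $q=\mathbf 1/N$ and $\mu_{\max}\le2/(3m)$, the supremum of the gain lies between $N/288$ and $8N$. The lower bound is attained on a graph with $2N-3$ links.

*Proof:* The upper bound is Theorem 2(c). For the lower bound, take the loop with

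$$n=3,\qquad K=N-2,\qquad\iota=1,\qquad\tau=\frac K{24\kappa},\qquad\gamma=\frac\tau{\nu K}=\frac1{36L}.$$

Its policy is primitive. Stages 1 and 3 have the same Perron entry $\theta_1$, and each agent of stage 2 has entry $\theta_1\tau/K$. Every product $\theta_k\mu_k$ therefore equals $\theta_1\gamma$.

Moreover, $\tau\le\xi=K^2/(24\kappa)\le1/24$, so (8) holds. Lemma 4 gives $G\ge\kappa\tau/4=(N-2)/96\ge N/288$. ∎

### D. Interpretation of Results

For consensus, for locally balanced diffusion, and for diffusion on trees, the centralized benchmark of [1] is a true limit up to an absolute constant. No choice of step-sizes and no number of additional agents changes this.

For general left-stochastic diffusion, the benchmark can be exceeded by a factor of order $\sqrt\kappa$. This does not conflict with [1], since the fast designs lie outside its small step-size regime. For $S>4$, the reference recursion of design (6) even diverges on the cost $Lw^2/2$, while the network converges. Bound (7) still has the familiar form, with a decay exponent of order $m\bar\mu$ and an error floor of order $\bar\mu\sigma^2/m$. What the network enlarges is the range of usable $\bar\mu$.

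## VII. CONCLUSION

Under Assumptions 1 and 2, a network can beat the centralized gradient recursion by an unbounded factor exactly when it uses diffusion and its graph has a cycle. The imbalance and step-size needed for a given speedup were determined up to constants.

Three restrictions remain. We did not treat strategies that combine several times per iteration. Theorem 4(c) uses a common cost, and heterogeneous costs are covered only by the design of Theorem 3. Finally, the dependence on the cycle length is proved optimal only for rings.

## APPENDIX A: PROOFS OF LEMMAS 1–3

Let $f_t(h)=\mathrm{Tr}\,B(h)^t$. This real polynomial has degree at most $t$, and $|f_t|\le Nr^t$ on $[m,L]$.

**Lemma 1.** By the extremal property of Chebyshev polynomials, a real polynomial of degree at most $t$ that is bounded by one on $[-1,1]$ is bounded by $(u+\sqrt{u^2-1})^t$ at $\pm u$, for $u\ge1$. Taking $u=(L+m+2x)/(L-m)$ gives

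$$|f_t(-x)|\le Nr^t\Phi(x)^t.$$

For any matrix $Z$, we have $\limsup_t|\mathrm{Tr}\,Z^t|^{1/t}=\rho(Z)$, because $\sum_tz^t\,\mathrm{Tr}\,Z^t$ has a pole at the reciprocal of each nonzero eigenvalue. Hence $\lambda(x)\le r\Phi(x)$. The remaining bound in (3) follows from

$$\ln\Phi(x)=2\,\mathrm{arsinh}\sqrt{(m+x)/(L-m)}.$$

At $x=0$, we obtain $G\le2\kappa/\sqrt{\kappa-1}\le3\sqrt\kappa$. At $x=L/4$, we have $(m+x)/(L+x)\le1/4$, so $\Phi(x)\le3$. Dividing the first inequality in (3) by $x$ and letting $x\to\infty$ gives the bound on $\rho(B_1)$.

**Lemma 2.** For complex $h$ with $|h|\le x$, the entries of $B(h)$ are dominated in modulus by those of $B(-x)$. Hence $|f_t(h)|\le N\lambda(x)^t$.

Put $b=x/4\in[3m,L]$ and

$$h(\zeta)=\frac{b+m}2-\frac{b-m}4\Big(\zeta+\frac1\zeta\Big),\qquad\zeta_0=\frac{\sqrt b+\sqrt m}{\sqrt b-\sqrt m},\qquad\zeta_1=(2+\sqrt3)^2.$$

The unit circle is mapped onto $[m,b]$, and $h(\zeta_0)=0$. Since $\zeta_1+1/\zeta_1=14$, the circle $|\zeta|=\zeta_1$ is mapped into the disc $|h|\le4b=x$.

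Let $\omega=\ln\zeta_0/\ln\zeta_1$. The quantity $\ln\zeta_0=2\,\mathrm{artanh}\sqrt{m/b}$ is convex in $\sqrt{m/b}$, and $\omega=1/2$ when $b=3m$. Therefore

$$\omega\le\tfrac12\sqrt{12m/x}\le\tfrac12.$$

Hadamard's three-circles theorem, applied to $f_t(h(\zeta))$, gives

$$|f_t(0)|\le Nr^{(1-\omega)t}\lambda(x)^{\omega t}.$$

By primitivity, $f_t(0)=\mathrm{Tr}\,P^t\to1$. Thus $(1-\omega)\ln(1/r)\le\omega\ln\lambda(x)$, which implies (5).

**Lemma 3.** We use the monotonicity of the spectral radius on nonnegative matrices. The matrix $Z=Y(I+\frac L4\Omega)$ satisfies $Z\succeq\frac L4Y\Omega$ and $Z^2\succeq\frac L4Y\Omega Y$. Hence $\rho(Y\Omega)\le12/L$ and $\rho(Y\Omega Y)\le36/L$.

Put $H=36\chi/L$. Since $Y^*\preceq\chi Y$,

$$\|Y\Omega^{1/2}\|^2=\rho(Y\Omega Y^*)\le H,\qquad\|\Omega^{1/2}Y\|^2=\rho(Y^*\Omega Y)\le H,$$

$$\|\Omega^{1/2}Y\Omega^{1/2}\|^2\le\chi\,\rho(Y\Omega)^2\le H^2.$$

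Let $\lambda=\rho(Y(I+x\Omega))$, let $u\ne0$ be a corresponding eigenvector, and put $v=\Omega^{1/2}u$. Then $\lambda u=Yu+xY\Omega^{1/2}v$. Taking norms of this identity, before and after multiplying it by $\Omega^{1/2}$, gives

$$(\lambda-1)\|u\|\le x\sqrt H\|v\|,\qquad(\lambda-xH)\|v\|\le\sqrt H\|u\|.$$

If $\lambda>1+xH$, the second inequality gives $\|v\|\le\sqrt H\|u\|$. The first then gives $\lambda\le1+xH$, a contradiction.

## APPENDIX B: PROOFS OF THEOREMS 1 AND 2

**Theorem 1.** By (4), $\mu_{\max}\le4r/(L-m)$. Since $B(m)+m\mu_{\max}I\succeq P$, the matrix $B(m)$ has a real eigenvalue that is at least $1-m\mu_{\max}$. Thus $r\ge1-4r/(\kappa-1)$, which is the stated bound on $r$. Finally,

$$\ln\frac{\kappa+3}{\kappa-1}\le\frac4{\sqrt{(\kappa-1)(\kappa+3)}}\le\frac4\kappa.$$

**Theorem 2.** We may assume that $r<1$.

(a) Assume $\chi<\infty$, and use the norm $\|u\|^2=\sum_k\theta_ku_k^2$. Jensen's inequality gives $\|P\|\le1$. The adjoint has entries $P^*_{kl}=\theta_la_{kl}/\theta_k\le\chi P_{kl}$. By (4), Lemma 3 applies to $Y=P$. Lemma 2 with $x=12m$ then gives

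$$\ln(1/r)\le\ln\lambda(12m)\le432\chi/\kappa.$$

For the other two parts, we use the inequality

$$\rho\big(P\,\mathrm{diag}\{d_k\}\big)\ge\prod_kd_k^{\theta_k}\qquad(d_k>0).\tag{9}$$

To see it, note that $\theta^T(P\,\mathrm{diag}\{d_k\})^t\mathbf 1$ is the expected product of $t$ values of $d$ along the stationary Markov chain with transition matrix $P$. By Jensen's inequality, this is at least $\prod_kd_k^{t\theta_k}$.

Suppose $m\mu_{\max}\le2/3$. Apply (9) to $B(m)$ and use $1-u\ge e^{-5u/3}$ on $[0,2/3]$. This gives

$$G\le\tfrac53L\bar\mu.\tag{10}$$

(b) If $m\mu_{\max}>2/3$, the claim follows from $G\le3\sqrt\kappa$. Otherwise, put $x=1/\mu_{\max}\ge3m/2$. Since $1+u\ge2^u$ on $[0,1]$, (9) and (3) give

$$x\bar\mu\ln2\le\ln\lambda(x)\le2\sqrt{\frac{m+x}{L-m}}\le\frac83\sqrt{\frac xL}.$$

With (10), this yields $G\le\frac{40}{9\ln2}\sqrt{L\mu_{\max}}\le7\sqrt{L\mu_{\max}}$.

(c) Since $\mu_k=\bar\mu q_k/\theta_k$, (9) and (4) give

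$$\bar\mu\,e^{-D(\theta\|q)}=\prod_k\mu_k^{\theta_k}\le\rho(P\Omega)\le\frac{64}{15L}.$$

Now use (10) and $D(\theta\|q)\le-\ln\min_kq_k$.

## APPENDIX C: PROOF OF THEOREM 3

**The policy.** Merge the agents $k\ge3$ into one state, and let $R$ be the $3\times3$ matrix with rows (6). Direct multiplication gives

$$R_1R=(1-a)R_1+aR_2,\qquad R_2R=aR_1+(1-a)R_2.$$

The stationary vector of $R$ is therefore

$$\vartheta=\frac{R_1+R_2}2=\Big(\frac12-\frac{a(1-a)}4,\ \ \frac12-\frac{a^2}4,\ \ \frac a4\Big).$$

Agent $k\ge3$ has Perron entry $aq_k/4$. This gives the stated Pareto weights and $\bar\mu=S/(2L)$.

Since $a\le1/4$, we have $\vartheta_1,\vartheta_2\in[7/16,1/2]$ and

$$R_{12},R_{21}\in[a/2,a],\quad R_{13}=a^2/2,\quad R_{23}\in[3a/8,a/2],\quad R_{31}\ge1/2,\quad R_{32}\ge a.$$

All six flows $\vartheta_kR_{kl}$ with $k\ne l$ thus lie in $[a^2/5,a/2]$. Splitting the third state multiplies opposite flows by the same factor $q_k$, and the flows among the agents $k\ge3$ are symmetric. Hence $\chi\le5/(2a)=5S$.

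**The recursion.** Translate so that $w^o=0$, and let $f=\sum_kq_k(J_k-J_k(0))$. Let $x$ and $z$ be the states of agents 1 and 2. All other agents hold $y=(1-a)x+az$. This is true after one iteration, and from the start if the agents are initialized together.

Put $\delta=1/S$, $\gamma=\delta\bar\mu=1/(2L)$, $c=(x+z)/2$ and $d=(z-x)/2$. Let $g=\nabla f(y)$ and $\hat g=\sum_kq_k\hat s_{k,i}(y)$. Writing $+$ for the next iterate, (6) becomes

$$y=x+\delta d=c-(1-\delta)d,\qquad x^+=y-\gamma\hat g,$$

$$c^+=c-\bar\mu\hat g,\qquad d^+=(1-\delta)(d-\bar\mu\hat g).$$

This is Nesterov's method with momentum $1-\delta$. Conditionally on the past,

$$\mathbb E\hat g=g,\qquad\mathbb E\|\hat g\|^2\le\|g\|^2+2\alpha\|y\|^2+\sigma^2.$$

**The energy.** Put $\omega=\delta/(2-\delta)$ and $H=\omega/(2\bar\mu)$, and define

$$V=f(x)+H(\|c\|^2+\|d\|^2).$$

Smoothness, strong convexity and $(1-\delta)^2\le1-\delta$ give, respectively,

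$$\mathbb Ef(x^+)\le f(y)-\gamma\|g\|^2+\tfrac\gamma4\mathbb E\|\hat g\|^2,$$

$$f(y)\le(1-\omega)\big[f(x)+\delta g^Td\big]+\omega\big[g^Ty-\tfrac m2\|y\|^2\big],$$

$$\mathbb E(\|c^+\|^2+\|d^+\|^2)\le\|c\|^2+(1-\delta)\|d\|^2-2\bar\mu g^Ty-4\bar\mu(1-\delta)g^Td+2\bar\mu^2\mathbb E\|\hat g\|^2.$$

Add the first two inequalities to $H$ times the third. The inner products cancel because $(1-\omega)\delta=2\omega(1-\delta)$. The total coefficient of $\mathbb E\|\hat g\|^2$ is $\gamma/4+\gamma/(2-\delta)\le\gamma$. With $\eta=m\bar\mu=S/(2\kappa)$, we obtain

$$\mathbb EV^+\le V-\omega f(x)-H\delta\|d\|^2-(H\eta-2\alpha\gamma)\|y\|^2+\gamma\sigma^2.$$

The hypotheses give $2\alpha\gamma\le H\eta/2$ and $\eta\le\delta/2\le\omega$. Also, $\|c\|^2+\|d\|^2\le2\|y\|^2+3\|d\|^2$. Therefore

$$\mathbb EV^+\le(1-\eta/4)V+\gamma\sigma^2.\tag{11}$$

Every agent's squared error is at most $2V/H$, and $H\ge\delta/(4\bar\mu)=L/(2S^2)$. For a common initial state, $V_0/H\le(S^2+1)\|w_0\|^2$. Iterating (11) gives (7).

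Without noise, (11) holds after the first iteration from any initial state. Hence $r^2\le1-S/(8\kappa)$, and $G\ge S/16$.

## APPENDIX D: PROOF OF LEMMA 4

Translate so that $w^o=0$ and $J(0)=0$. Index the agents by their stages; the agents of stage 2 agree after one iteration. Define

$$y_i=w_{1,i-1},\quad x_i=\psi_{1,i},\quad u_i=w_{3,i+1},\quad v_i=\psi_{3,i+2},\quad g_i=\nabla J(x_i).$$

The loop obeys

$$y_i=(1-\tau)x_{i-1}+\tau v_{i-n},\qquad x_i=y_i-\gamma\nabla J(y_i),$$

$$u_i=(1-\tau)v_{i-1}+\tau(x_i-g_i/\nu),\qquad v_i=u_i-\iota\gamma\nabla J(u_i).$$

The first relation holds for $i>n$, and the others hold for $i\ge1$.

We use the co-coercivity inequality [5],

$$(\nabla J(y)-\nabla J(x))^T(y-x)\ge\tfrac1L\|\nabla J(y)-\nabla J(x)\|^2.$$

Since $\gamma\le1/L$, applying it to the pairs $(y_i,x_i)$ and $(u_i,0)$ gives

$$g_i^T(y_i-x_i)\ge\gamma\|g_i\|^2,\qquad\|v_i\|^2\le\|u_i\|^2-\|u_i-v_i\|^2.\tag{12}$$

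Convexity gives $J(x_i)\le J(x_{i-1})+g_i^T(x_i-x_{i-1})$, and strong convexity gives $J(x_i)\le g_i^Tx_i-\frac m2\|x_i\|^2$. Combining these with weights $1-\tau$ and $\tau$, and using (12), we get

$$J(x_i)\le(1-\tau)J(x_{i-1})-\gamma\|g_i\|^2+\tau g_i^Tv_{i-n}-\tfrac{\tau m}2\|x_i\|^2.\tag{13}$$

Taking squared norms in $u_i+\tau g_i/\nu=(1-\tau)v_{i-1}+\tau x_i$ gives

$$\|u_i\|^2+\tfrac{2\tau}\nu g_i^Tu_i\le(1-\tau)\|v_{i-1}\|^2+\tau\|x_i\|^2-\tau(1-\tau)\|x_i-v_{i-1}\|^2.\tag{14}$$

Put $\beta=1-\tau/2$, and define

$$V_i=J(x_i)+\tfrac\nu2\|v_i\|^2,\qquad Q_i=\tfrac\gamma2\|g_i\|^2+\tfrac{\nu\tau}4\|x_i-v_{i-1}\|^2+\tfrac\nu2\|u_i-v_i\|^2.$$

Add (13) to $\nu/2$ times (14), and use (12). The resulting term in $\|x_i\|^2$ is $\frac{\tau m}4\|x_i\|^2\le\frac\tau2V_i$. The cross term satisfies

$$\tau g_i^T(v_{i-n}-u_i)\le\tfrac\gamma2\|g_i\|^2+\tfrac{\tau^2}{2\gamma}\|u_i-v_{i-n}\|^2.$$

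Since $\frac12\le1-\tau\le\beta^2$, it follows that

$$\beta V_i\le\beta^2V_{i-1}-Q_i+\tfrac{\tau^2}{2\gamma}\|u_i-v_{i-n}\|^2.$$

To bound the delay term, write $\|u_i-v_{i-n}\|\le\sum_{j=i-n+1}^i\ell_j$, where

$$\ell_j=\tfrac\tau\nu\|g_j\|+\tau\|x_j-v_{j-1}\|+\iota\|u_j-v_j\|.$$

The Cauchy–Schwarz inequality gives $\ell_j^2\le\frac2\nu(\xi+2\tau+\iota)Q_j$. Using it once more, together with (8), we find

$$\beta V_i\le\beta^2V_{i-1}-Q_i+\frac1{2n}\sum_{j=i-n+1}^iQ_j.$$

Multiply by $\beta^{-i}$ and sum over $n<i\le t$. Because $\beta^{-n}\le2$, each $Q_j$ with $j>n$ has a nonpositive total coefficient. Hence

$$\beta^{1-t}V_t\le\beta^{1-n}V_n+\sum_{j=2}^n\beta^{-j}Q_j.$$

The iteration map fixes zero and is $(1+L\mu_{\max})$-Lipschitz in the norm $\max_k\|w_k\|$. The right-hand side is therefore at most a constant times $\max_k\|w_{k,0}\|^2$, uniformly in the cost. Finally, every state is bounded by a constant times the largest of a fixed number of recent values of $\|x_j\|$ and $\|v_j\|$, and both are at most $\sqrt{2V_j/m}$. This proves the lemma.

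## APPENDIX E: PROOF OF THEOREM 4

In parts (a)–(c), we take $w^o=0$ and use the norm $\max_k\|w_k\|$. Combination steps are nonexpansive in this norm. The map $w\mapsto w-\nabla J(w)/L$ is a contraction with factor $1-1/\kappa$.

**Part (a).** The upper bound is Theorem 1. A primitive policy with all $a_{kk}\ge1/2$, used with the common step-size $1/(2L)$, gives $r\le1-1/(2\kappa)$.

**Part (b).** Diffusion with the common step-size $1/L$ has $G\ge1$ on every connected graph.

On a tree, remove one link and sum the identity $\sum_l\theta_ka_{lk}=\sum_l\theta_la_{kl}$ over all agents $k$ on one side of it. All terms cancel except the two flows on that link, which must therefore be equal. Thus $\chi=1$, and Theorem 2(a) applies.

**Part (c).** The upper bound is in (4). If $n>\kappa$, the lower bound follows from $G_{\rm diff}\ge1$. Otherwise, place the loop on the cycle with

$$K=1,\qquad\iota=0,\qquad\gamma=1/L,\qquad\tau=\frac1{2\sqrt{n\kappa}}.$$

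Then $n\xi=1/6$ and $n\tau\le1/2$, so (8) holds. Give each remaining agent step-size zero, and let it copy a neighbor that is closer to the cycle. The conclusion of Lemma 4 extends to the whole network with a larger $C$.

The resulting policy $A$ may be reducible. Replace it by $(1-\varepsilon)A+\varepsilon A'$, where $A'$ is any primitive policy on $\mathcal G$, and call the new iteration map $F_\varepsilon$. With $\Lambda=1+L\mu_{\max}$, this map is $\Lambda$-Lipschitz, and $\|F_\varepsilon(w)-F_0(w)\|\le2\varepsilon\Lambda\|w\|$. Telescoping gives

$$\|F_\varepsilon^t(w)\|\le\big[C(1-\tau/2)^{t/2}+2t\varepsilon\Lambda^t\big]\|w\|.$$

Since $(1-\tau/2)^{1/2}<e^{-\tau/4}$, we can choose $t$ and then $\varepsilon>0$ so that the bracket is at most $e^{-t\tau/4}$. Both choices are independent of the cost. The new policy is primitive, and $G\ge\kappa\tau/4=\frac18\sqrt{\kappa/n}$.

**Part (d).** Fix $n$ and scale so that $L=1$. Take designs on the ring, indexed by $j$, with $m_j\to0$ and $r_j<1$, along which $G_j/\sqrt{\kappa_j}$ tends to $\limsup_\kappa G_{\rm diff}/\sqrt\kappa$.

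*Step 1: Comparison with a symmetric matrix.* Let $Y_j$ have entries $\sqrt{a_{kl}a_{lk}}$, and put

$$\Delta_j(z,h)=\det\big(zI-P_j(I-h\Omega_j)\big),\qquad\Sigma_j(z,h)=\det\big(zI-Y_j(I-h\Omega_j)\big).$$

On a ring, a permutation that contributes to these determinants is either a product of disjoint transpositions of neighbors (possibly none) or one of the two rotations. Permutations of the first kind contribute equally to both determinants. The contributions of the rotations do not involve $z$. Hence

$$\Delta_j(z,h)=\Sigma_j(z,h)-E_j(h)$$

for some polynomial $E_j$.

For $x\ge0$, the matrix $Y_j(I+x\Omega_j)$ is similar to a symmetric matrix. The weight of a closed walk in it is the geometric mean of the weights of that walk and its reversal in $B_j(-x)$. Comparing traces of powers by the arithmetic–geometric mean inequality shows that its spectral radius is at most $\lambda_j(x)$.

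In particular, $\|Y_j\|\le1$ in the Euclidean norm, and Lemma 3 applies with $\chi=1$. All roots of $\Sigma_j(\cdot,-x)$ are therefore real and have modulus at most $1+36x$.

*Step 2: Passing to the limit.* Both polynomials are monic in $z$ and have degree at most $n$ in each variable. The roots of $\Delta_j$ are uniformly bounded for $h\in[1/2,1]$, and those of $\Sigma_j$ for $h\in[-1,0]$. Their coefficients are thus bounded. Along a subsequence, they converge to polynomials with $\Delta=\Sigma-E$.

For $0<h\le1$, all roots of $\Delta(\cdot,h)$ lie in the closed unit disc. Also, $\Delta(1,0)=0$. The limit $\lambda_\infty(x)=\lim_j\lambda_j(x)$ is a root of $\Delta(\cdot,-x)$, and it tends to one as $x\downarrow0$. Lemma 2 gives

$$\lim_j\frac{G_j}{\sqrt{\kappa_j}}\le\sqrt{12}\;\frac{\lambda_\infty(x)-1}{\sqrt x}\qquad(0<x\le4).$$

Since $12\sqrt{12}<42$, it suffices to prove

$$\limsup_{x\downarrow0}\frac{\lambda_\infty(x)-1}{\sqrt x}\le\frac{12}{\sqrt n}.\tag{15}$$

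*Step 3: The roots near one.* Let $1\ge\eta_1\ge\dots\ge\eta_n\ge-1$ be the roots of $\Sigma(\cdot,0)$, and suppose exactly $k$ of them equal one. If $k\le1$, then $\partial_z\Delta(1,0)=\partial_z\Sigma(1,0)>0$. In that case $\lambda_\infty(x)=1+O(x)$, and (15) holds.

Suppose $k\ge2$, so that $E(0)=0$. Separating the $k$ roots near one gives a local analytic factorization

$$\Sigma(1+s,h)=R(s,h)\big[s^k+b_1(h)s^{k-1}+\dots+b_k(h)\big],\qquad R(s,0)=\prod_{l>k}(1+s-\eta_l).$$

For small $x>0$ and $h=-x$, the roots of the bracket lie in $[0,36x]$. The upper bound comes from Step 1. For the lower bound, the Courant–Fischer theorem shows that congruence by $(I+x\Omega_j)^{1/2}$ cannot decrease the $k$th largest eigenvalue of $Y_j$ when it is positive, and that eigenvalue tends to one. By analyticity,

$$b_l(h)=O(h^l),\qquad b_1(h)=\Gamma h+O(h^2),\qquad\Gamma\le36k.$$

The roots $z=1+s$ of $\Delta$ near one solve

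$$s^k+b_1(h)s^{k-1}+\dots+b_k(h)=E(h)/R(s,h).\tag{16}$$

Let $\ell\ge1$ be the order of vanishing of $E$ at zero, with $\ell=\infty$ if $E\equiv0$. If $\ell\ge k$, all small solutions are $O(h)$, and (15) holds again.

If $\ell<k$, substitute $s=h^{\ell/k}\sigma$ and let $h\downarrow0$. By Rouché's theorem, the $k$ values of $\sigma$ tend to the $k$th roots of a nonzero real number. Since $|1+s|\le1$, none of these roots can have a positive real part. This forces $k=2$, $\ell=1$, and

$$E(h)/R(0,0)=-c^2h+O(h^2)\qquad\text{for some }c>0.$$

Taking $h=-x$ in (16) now gives $\lambda_\infty(x)=1+c\sqrt x+o(\sqrt x)$.

*Step 4: The effect of the ring length.* Put

$$T=\frac{\partial_sR(0,0)}{R(0,0)}=\sum_{l=3}^n\frac1{1-\eta_l}\ge\frac{n-2}2.$$

For $h\downarrow0$ and $s=O(\sqrt h)$, equation (16) reads

$$s^2+(\Gamma-c^2T)hs+c^2h=O(h^2).$$

Its two small solutions are $s=\pm\mathrm ic\sqrt h+\frac12(c^2T-\Gamma)h+o(h)$. Therefore

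$$|1+s|^2=1+\big(c^2(1+T)-\Gamma\big)h+o(h).$$

Since $|1+s|\le1$, we must have $c^2(1+T)\le\Gamma\le72$. With $1+T\ge n/2$, this gives $c\le12/\sqrt n$, which proves (15). ∎

## REFERENCES

[1] J. Chen and A. H. Sayed, "On the learning behavior of adaptive networks—Part I: Transient analysis," *IEEE Trans. Inf. Theory*, vol. 61, 2015. arXiv:1312.7581.

[2] S.-Y. Tu and A. H. Sayed, "Diffusion strategies outperform consensus strategies for distributed estimation over adaptive networks," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[3] E. G. Larsson and N. Michelusi, "Unified analysis of decentralized gradient descent: A contraction mapping framework," arXiv:2503.14353, 2025.

[4] Z. Chen, Z. Wang, and Y. Wang, "Accelerating optimization and machine learning through decentralization," arXiv:2604.19518, 2026.

[5] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

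[6] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," arXiv:1702.08704, 2017.

[7] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule," *J. ACM*, 2025.

[8] K. Liu and Y. Ye, "Silver rate is (almost) optimal for gradient descent: The strongly convex case," arXiv:2609.26873, 2026.

[9] Z. Allen-Zhu and L. Orecchia, "Linear coupling: An ultimate unification of gradient and mirror descent," in *Proc. ITCS*, 2017.

[10] S. Bubeck, Y. T. Lee, and M. Singh, "A geometric alternative to Nesterov's accelerated gradient descent," arXiv:1506.08187, 2015.

[11] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.*, vol. 23, 2013.

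[12] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, vol. 10, 2000.

[13] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[14] J. M. Altschuler and P. A. Parrilo, "Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule," arXiv:2412.05790, 2024.

[15] S. Friedland and S. Karlin, "Some inequalities for the spectral radius of non-negative matrices and applications," *Duke Math. J.*, vol. 42, 1975.

[16] K. Yuan, B. Ying, X. Zhao, and A. H. Sayed, "Exact diffusion for distributed optimization and learning—Part I: Algorithm development," arXiv:1702.05122, 2017.
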